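\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lam}{\lambda}
\newcommand{\im}{\operatorname{im}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{The least singular linearizations in the ansatz space of a two-parameter matrix polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} Adhikari attached a vector space of pencils to a quadratic two-parameter matrix polynomial, found linearizations in it, and showed that they lead to singular eigenvalue problems. We ask how singular a linearization from this space has to be, and treat all sizes and all degrees $d\ge2$. For a regular polynomial we describe all linearizations in the space by means of nilpotent pencils. For a pair of regular polynomials we give lower bounds for the nullity of the operator determinant $\Delta_0$ and for the normal corank of $\Delta_1-\lam\Delta_0$. For a generic pair we construct linearizations that attain both bounds. In the generic quadratic case with $n\times n$ coefficients the two minima are $6n-1-2\lceil n/2\rceil$ and $n$, whereas the standard linearization gives $3n^2$ and $n^2$.\\

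\noindent\textbf{Key words:} two-parameter matrix polynomial, linearization, ansatz space, singular two-parameter eigenvalue problem, nilpotent pencil, minimal indices\\

\noindent\textbf{AMS classification:} 65F15, 15A18, 15A22, 15A69

\section{Introduction}

Let
\begin{equation}\label{eq:P}
P(\lam,\mu)=\sum_{a+b\le d}\lam^a\mu^bA_{ab}
\end{equation}
be a two-parameter matrix polynomial of degree $d\ge2$ with complex $n\times n$ coefficients. We call $P$ \emph{regular} if $\det P\not\equiv0$, and we write $P_\infty$ for the sum of its terms of degree $d$. Throughout,
\[
m=\binom{d+1}{2}n,\qquad D=m-dn=\binom d2n,\qquad h=\lceil D/2\rceil .
\]
Let $\Lambda$ be the column of the monomials in $\lam,\mu$ of degree less than $d$, with $1$ in the last place. The \emph{ansatz space} $\LL(P)$ consists of the $m\times m$ pencils $L=A+\lam B+\mu C$ such that
\begin{equation}\label{eq:ansatz}
L\cdot(\Lambda\otimes I_n)=v\otimes P\quad\text{for some constant vector } v .
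\end{equation}
For $d=2$ we have $m=3n$ and $D=n$, and this is the space introduced by Adhikari \cite{Adh}. For every $d$ it contains, after a reordering of blocks, the standard linearization of Muhi\v c and Plestenjak \cite{MP}.

The model for (\ref{eq:ansatz}) is the one-parameter theory of Mackey, Mackey, Mehl and Mehrmann \cite{MMMM}. There, almost every pencil in the ansatz space of a regular polynomial is a linearization. For two parameters and $d=2$, a sufficient condition is given in \cite[Theorem 2.9]{Adh}, and the construction is carried over to Newton bases in \cite{BB}.

Linearizations are used to solve the problem $P_1(\lam,\mu)x_1=0$, $P_2(\lam,\mu)x_2=0$. One replaces $P_i$ by a linearization $L_i=A^{(i)}+\lam B^{(i)}+\mu C^{(i)}$ and works with operator determinants such as
\begin{equation}\label{eq:Delta}
\Delta_0=B^{(1)}\otimes C^{(2)}-C^{(1)}\otimes B^{(2)},\qquad
\Delta_1=C^{(1)}\otimes A^{(2)}-A^{(1)}\otimes C^{(2)} .
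\end{equation}
For the linearizations of \cite{Adh}, $\Delta_0$ is singular \cite[Theorem 3.5]{Adh}. For the standard linearization of a generic quadratic problem with $n\times n$ coefficients, $\Delta_0$ has nullity $3n^2$ and $\Delta_1-\lam\Delta_0$ has normal corank $n^2$ \cite{MP}. Here the \emph{normal corank} is the nullity at a generic point. It is the rank of the perturbation needed by the solver of \cite{HMeP}. Outside the ansatz space there are smaller representations \cite{BDDHP}, nonsingular ones for scalar polynomials \cite{Ple}, and a nonsingular five-parameter form of the quadratic problem \cite{HMuP}.

We ask how much of this singularity is forced by the ansatz (\ref{eq:ansatz}), and how much comes from the particular pencils chosen so far. We first show that, for regular $P$, the linearizations in $\LL(P)$ are governed by nilpotent $D\times D$ pencils and have codimension $D(D+3)/2$. Those of \cite{Adh} correspond to the zero pencil. Our main result, Theorem \ref{thm:main}, then gives for generic $P_1,P_2$ the exact minimum, over all linearizations $L_i\in\LL(P_i)$, of the nullity of $\Delta_0$ and of the normal corank of $\Delta_1-\lam\Delta_0$. When both polynomials have size $n$ and degree $d$, these minima are $2m-1-2h$ and $D$. Thus the singularity cannot be removed, but it can be made linear in $n$ instead of quadratic.

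\section{Linearizations in the ansatz space}

In this section we find all linearizations in $\LL(P)$, and then single out those that will be optimal in Section 3.

\begin{definition}[\cite{MP}]
An $m\times m$ pencil $L$ is a linearization of $P$ if $FLE=\operatorname{diag}(P,I_{m-n})$ for some matrix polynomials $E,F$ in $\lam,\mu$ with nonzero constant determinants.
\end{definition}

We homogenize with a third variable $\nu$ and put $p=(\lam,\mu,\nu)$. Then $L(p)=\nu A+\lam B+\mu C$, the column $\Lambda(p)$ lists the monomials of degree $d-1$ in $p$, and (\ref{eq:ansatz}) remains true. We split vectors in $\C^m$ into blocks of length $n$, labelled by the monomials of degree $d-1$. In the same way, the blocks of vectors in $\C^D$ are labelled by the monomials of degree $d-2$. Monomials in subscripts are always formal labels.

For $x\in\C^m$ define $\Sigma(p)x=y=(y^\lam,y^\mu,y^\nu)\in(\C^D)^3$ by
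\[
y^\lam_g=\mu x_{\nu g}-\nu x_{\mu g},\qquad
y^\mu_g=\nu x_{\lam g}-\lam x_{\nu g},\qquad
y^\nu_g=\lam x_{\mu g}-\mu x_{\lam g}.
\]
This vector lies in the subspace
\[
\cY=\{y:\ y^\lam_{\lam f}+y^\mu_{\mu f}+y^\nu_{\nu f}=0\ \text{ for all monomials $f$ of degree } d-3\}.
\]
For $d=2$ there is no condition. Define $\Theta(p):\cY\to\C^D$ by $\Theta(p)y=\lam y^\lam+\mu y^\mu+\nu y^\nu$. The next lemma is a transposed form of the classical free resolution of the ideal $(\lam,\mu,\nu)^{d-1}$ (see \cite{BE}); we include a proof.

\begin{lemma}\label{lem:exact}
For every $p\ne0$ the sequence
\[
0\longrightarrow\C^n\xrightarrow{\ \Lambda(p)\otimes I_n\ }\C^m\xrightarrow{\ \Sigma(p)\ }\cY\xrightarrow{\ \Theta(p)\ }\C^D\longrightarrow0
\]
is exact. A $1\times m$ pencil $z$ satisfies $z(\Lambda\otimes I_n)=0$ if and only if $z=w\Sigma$ for a constant linear functional $w$ on $\cY$, and $w$ is then unique.
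\end{lemma}

\pf The equations of $\cY$ involve disjoint sets of unknowns, so
\[
\dim\cY=3D-\binom{d-1}2n=(d^2-1)n=m-n+D .
\]
Consecutive maps compose to zero. By cyclic symmetry we may assume $\nu\neq0$. If $\Sigma(p)x=0$, then $x_{\lam g}=(\lam/\nu)x_{\nu g}$ and $x_{\mu g}=(\mu/\nu)x_{\nu g}$ for all $g$. Hence $x=\Lambda(p)\otimes x_0$ for some $x_0$.

Given $b\in\C^D$, put $y^\mu=0$ and $y^\nu=(b-\lam y^\lam)/\nu$, so that $\Theta(p)y=b$. The condition $y\in\cY$ reads $y^\lam_{\lam f}=(\lam y^\lam_{\nu f}-b_{\nu f})/\nu$. It can be solved by induction on the exponent of $\lam$ in the label. Thus $\Theta(p)$ is onto, and exactness at $\cY$ follows by counting dimensions.

The map $z\mapsto z(\Lambda\otimes I_n)$ is onto the rows of forms of degree $d$, so its kernel has dimension $3m-\binom{d+2}2n=\dim\cY$. The kernel is spanned by the differences between two ways of writing a monomial of degree $d$ as a variable times a monomial. These differences are the coordinates of $\Sigma$. So $w\mapsto w\Sigma$ is onto the kernel, and hence bijective. \eop

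Fix an $n\times m$ pencil $H$ with $H(\Lambda\otimes I_n)=P$. Let $L\in\LL(P)$ have $v\ne0$, and choose a nonsingular $M$ with $Mv=e_1$. By Lemma \ref{lem:exact},
\begin{equation}\label{eq:form}
(M\otimes I_n)L=\mat{H+U\Sigma\\ W\Sigma}
\end{equation}
for unique linear maps $U:\cY\to\C^n$ and $W:\cY\to\C^{m-n}$. Conversely, all $U$ and $W$ occur.

We call $L$ \emph{admissible} if $v\neq0$ and $W\Sigma(0,0,1)$ has full row rank. Equivalently, $W$ is bijective on $\cY_0=\{y\in\cY:y^\nu=0\}$. In that case $\ker W$ is the column space of a unique matrix
\[
Y=\mat{N_1\\N_2\\I_D},\qquad\text{and}\qquad \Theta(p)Y=\nu I_D+N,\quad N=\lam N_1+\mu N_2 .
\]
We call $N$ the \emph{residual pencil} of $L$. A different choice of $M$ multiplies $W$ on the left by a nonsingular matrix, so admissibility and $N$ depend only on $L$.

Writing $X_g$ for the block row of a matrix $X$ with label $g$, the residual pencils fill the affine space
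\[
\cA=\{N:\ (N_1)_{\lam f}+(N_2)_{\mu f}+(I_D)_{\nu f}=0\ \text{ for all $f$ of degree } d-3\}.
\]
Where a given entry of $v$ is nonzero we can take $M$ to be a regular function of $v$. There, the data
\begin{equation}\label{eq:coords}
v,\qquad U,\qquad W|_{\cY_0}\ \text{(bijective)},\qquad N\in\cA
\end{equation}
are independent coordinates on the open set of admissible pencils. We say that $N$ is \emph{nilpotent} if $N(\lam,\mu)^D=0$ for all $\lam,\mu$.

\begin{theorem}\label{thm:crit}
If $L\in\LL(P)$ is admissible and its residual pencil is nilpotent, then $L$ is a linearization of $P$. If $P$ is regular, every linearization in $\LL(P)$ is of this kind.
\end{theorem}

\pf If $v=0$, then $\det L\equiv0$, and $L$ does not linearize a regular $P$. So we may assume that $L$ is the right-hand side of (\ref{eq:form}). Put $\nu=1$. Let $E$ have the first block column $\Lambda\otimes I_n$, followed by the first $m-n$ columns of $I_m$. Then $\det E=\pm1$ and
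\[
LE=\mat{P&V\\0&Z}
\]
with $Z$ square. If $\det Z$ is a nonzero constant, then $F=\mat{I&-VZ^{-1}\\0&Z^{-1}}$ shows that $L$ is a linearization. If $P$ is regular, the converse follows from $\det L=\pm\det P\det Z$.

Now $\det Z$ is a nonzero constant exactly when it has no zero, that is, when $W\Sigma(\lam,\mu,1)$ is onto for all $(\lam,\mu)\in\C^2$. At the origin this is admissibility. For admissible $L$, the map $W\Sigma(p)$ is onto if and only if $\im\Sigma(p)+\im Y=\cY$. By Lemma \ref{lem:exact} this means that $\Theta(p)Y$ is nonsingular. Finally, since $N$ is homogeneous, $I+N(\lam,\mu)$ is nonsingular for all $\lam,\mu$ if and only if $N$ is nilpotent. \eop

\begin{example}\label{ex:quad}\rm
For $d=2$ the space $\cA$ contains every $n\times n$ pencil. For any $K,N_1,N_2\in\C^{n\times n}$, the pencil
\begin{equation}\label{eq:quad}
\mat{\lam A_{20}-\mu K&\lam(A_{11}+K)+\mu A_{02}&\lam A_{10}+\mu A_{01}+A_{00}\\
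I+\mu N_2&-\lam N_2&-\lam I\\
-\mu N_1&I+\lam N_1&-\mu I}
\end{equation}
is admissible, with residual pencil $\lam N_1+\mu N_2$ and $UY=K$. The hypothesis of \cite[Theorem 2.9]{Adh} says that $L$ is admissible and $N=0$. For regular $P$ it is therefore necessary when $n=1$, and not necessary when $n\ge2$.
\end{example}

Let $\cN$ be the variety of nilpotent $D\times D$ pencils. We use the case $\mathfrak{gl}_D$ of the theorem of Charbonnel and Moreau on the nilpotent bicone.

\begin{theorem}[{\cite[Theorem 1]{CM}}]\label{thm:CM}
Every irreducible component of $\cN$ has dimension $3D(D-1)/2$, and $N\mapsto N_1$ maps it onto the set of all nilpotent matrices.
\end{theorem}

Thus $\cN$ has pure codimension $D(D+3)/2$, and the pencils of normal corank one are dense in it. To pass to $\cA\cap\cN$, observe that for nonsingular $\Phi$ we have $\Phi N\Phi^{-1}\in\cA$ if and only if
\begin{equation}\label{eq:Phi}
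\Phi_{\lam f}N_1+\Phi_{\mu f}N_2+\Phi_{\nu f}=0\quad\text{for all $f$ of degree } d-3 .
\end{equation}

\begin{lemma}\label{lem:frame}
Every nilpotent pencil $N$ with $\operatorname{rank}N_1=D-1$ is similar to a pencil in $\cA$.
\end{lemma}

\pf Choose a row $w$ with $wN_1^{D-1}\ne0$. For $c\in\C$ put $\gamma(s)=c(e^s-1)$ and
\[
\omega(s)=\sum_{j=0}^{D-1}s^j\,w\,\big(-N_1-\gamma(s)N_2\big)^{D-1-j}.
\]
Since $N$ is nilpotent,
\begin{equation}\label{eq:omega}
\omega(s)\big(N_1+\gamma(s)N_2+sI\big)=s^Dw .
\end{equation}
The first $D$ Taylor coefficients of $\omega$ are linearly independent for $c=0$. Fix a small $c\ne0$ for which this is still true.

Let $\kappa=\binom d2$, and for a form $g$ write $\hat g(s)=g(1,\gamma(s),s)$. Define row $i$ of $\Phi_g$, for $1\le i\le n$, to be the coefficient of $s^{i\kappa-1}$ in $\hat g\omega$. Since $i\kappa\le D$, equation (\ref{eq:omega}) gives (\ref{eq:Phi}). It remains to show that $\Phi$ is nonsingular.

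A linear relation among its rows is given by forms $g_1,\dots,g_n$ of degree $d-2$ such that the coefficient of $s^{D-1}$ in $\big(\sum_is^{(n-i)\kappa}\hat g_i\big)\omega$ is zero. By the choice of $c$,
\[
\sum_{i=1}^ns^{(n-i)\kappa}\hat g_i\equiv0\pmod{s^D}.
\]
If $g\ne0$ has degree $d-2$, then $\hat g$ is a nonzero combination of the functions $s^be^{as}$ with $a+b\le d-2$. It therefore solves the differential equation $\prod_{a=0}^{d-2}(\frac{d}{ds}-a)^{d-1-a}\hat g=0$ of order $\kappa$, and cannot vanish to order $\kappa$ at $0$. Hence $g_n=0$, then $g_{n-1}=0$, and so on. \eop

\begin{corollary}\label{cor:dense}
If $P$ is regular, the linearizations in $\LL(P)$ form a nonempty locally closed set of pure codimension $D(D+3)/2$. Those whose residual pencil has normal corank one are dense in it.
\end{corollary}

\pf Let $\xi$ consist of the block rows $\Phi_g$ for which $\nu$ does not divide $g$. The equations (\ref{eq:Phi}) determine $\Phi$ recursively as a polynomial function of an arbitrary pair $(N,\xi)$. So $(N,\xi)\mapsto(\Phi,\Phi N\Phi^{-1})$ is an isomorphism from the open set $\{\det\Phi\neq0\}$ onto $GL_D\times\cA$. Nilpotency and normal corank are invariant under similarity. Hence, by Theorem \ref{thm:CM}, $\cA\cap\cN$ has pure codimension $D(D+3)/2$ in $\cA$, and the pencils of normal corank one are dense in it. It is nonempty by Lemma \ref{lem:frame}. Now use Theorem \ref{thm:crit} and the coordinates (\ref{eq:coords}). \eop

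\subsection{Construction of linearizations with the largest minimal indices}

Let $R(\lam,\mu)$ be a square homogeneous pencil of normal corank one. Up to a scalar, it has a unique right null vector whose entries are forms of equal degree without a common root. This degree is the right minimal index $\epsilon(R)$. The left minimal index $\eta(R)$ is defined in the same way. The \emph{eigenvalues} of $R$ are the finitely many points of the projective line at which its corank exceeds one.

\begin{lemma}\label{lem:nil}
A nilpotent $D\times D$ pencil $N$ of normal corank one satisfies $\epsilon(N)\le h-1$ and $\eta(N)\le h-1$. For every $D$ there is one with $\epsilon(N)=\eta(N)=h-1$.
\end{lemma}

\pf Let $\omega$ be the left null vector of degree $\eta(N)$. Choose $w\in\C^D$ such that the form $\omega w$ is nonzero and does not vanish at any eigenvalue. Put
\[
\tau(w)=\det\mat{w&Nw&\cdots&N^{D-1}w},
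\]
a form of degree $D(D-1)/2$.

Let $\theta$ be a root of $\omega w$. Then $N(\theta)$ has a single Jordan block, and so it has a cyclic vector $w_0$. Neither $\tau(w_0)$ nor $\omega w_0$ vanishes at $\theta$. In an affine coordinate near $\theta$ we can write $w=\sum_jc_jN^jw_0$ with regular functions $c_j$. Then
\[
\omega w=c_0\,\omega w_0,\qquad \tau(w)=\det\Big(\sum_jc_jN^j\Big)\tau(w_0)=c_0^D\,\tau(w_0).
\]
So the order of $\tau(w)$ at $\theta$ is $D$ times that of $\omega w$. Summing over the roots gives $D\,\eta(N)\le D(D-1)/2$, that is, $\eta(N)\le h-1$. Transposition gives the bound for $\epsilon(N)$. Pencils that attain both bounds are constructed in the Appendix. \eop

The matrix $\Delta_0$ depends only on the leading parts $L_\infty=\lam B+\mu C$ of the two linearizations. We now compute $L_\infty$ in terms of $N$.

\begin{lemma}\label{lem:lead}
Let $\det P_\infty\not\equiv0$, and let $L\in\LL(P)$ be admissible with a residual pencil $N$ of normal corank one.
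\begin{enumerate}
\item[(a)] $L_\infty$ has normal corank one, $\eta(L_\infty)=\eta(N)+1$, and $\epsilon(L_\infty)\le\epsilon(N)+dn-1$.
\item[(b)] Suppose that $\det P_\infty$ has $dn$ distinct roots, none of which is an eigenvalue of $N$. If $UY$ lies outside a certain union of $dn$ affine hyperplanes of $\C^{n\times D}$, then $\epsilon(L_\infty)=\epsilon(N)+dn-1$, and $L_\infty$ has the same eigenvalues as $N$.
\end{enumerate}
\end{lemma}

\pf We take $L$ as in (\ref{eq:form}) and put $\nu=0$ throughout. By Lemma \ref{lem:exact}, at any point $\theta$,
\begin{equation}\label{eq:ker}
\ker W\Sigma(\theta)=\Sigma(\theta)^{-1}\big(Y\ker N(\theta)\big)
\end{equation}
has dimension $n+\dim\ker N(\theta)$. It contains $\Lambda(\theta)\otimes\C^n$, on which the first block row acts as $P_\infty(\theta)$. Hence
\begin{equation}\label{eq:same}
\dim\ker L_\infty(\theta)=\dim\ker N(\theta)\quad\text{if }\det P_\infty(\theta)\ne0 .
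\end{equation}
In particular $L_\infty$ has normal corank one.

Let $\omega$ be the left null vector of $N$ of degree $\eta(N)$. The functional $\omega\Theta$ has degree $\eta(N)+1$, and it vanishes at no point because $\Theta$ is onto. It annihilates $\im Y=\ker W$, so $\omega\Theta=\omega'W$ for a row $\omega'$ of forms of the same degree without a common root. Since $\Theta\Sigma=0$, the row $[\,0\ \ \omega'\,]$ is a left null vector of $L_\infty$. This gives $\eta(L_\infty)=\eta(N)+1$.

Let $x$ and $u$ be the right null vectors of $L_\infty$ and $N$ of minimal degree. By (\ref{eq:ker}), $\Sigma x=q\,Yu$ for a form $q$. Suppose that $q$ is divisible by $t^j$, where $j\geq1$ and $t$ is an affine coordinate vanishing at $\theta$. The computation of $\ker\Sigma$ in Lemma \ref{lem:exact} divides only by a nonzero coordinate of $p$, so it is valid modulo $t^j$. Thus $x\equiv\Lambda\otimes x_0$ with $x_0(\theta)\ne0$, and the first block row gives $P_\infty x_0\equiv0$. Multiplying by the adjugate, we find that $t^j$ divides $\det P_\infty$. Therefore $q\neq0$ and $q$ divides $\det P_\infty$. Since
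\[
\epsilon(L_\infty)=\epsilon(N)+\deg q-1,
\]
part (a) follows.

For (b), let $\theta$ be a root of $\det P_\infty$. It is simple, so $\im P_\infty(\theta)$ is a hyperplane. The space (\ref{eq:ker}) is spanned by $\Lambda(\theta)\otimes\C^n$ and one vector $x_\theta$ with $\Sigma(\theta)x_\theta=Yu(\theta)$. The first block row sends $x_\theta$ to
\[
H(\theta)x_\theta+UYu(\theta).
\]
As $u(\theta)\ne0$, this vector lies outside $\im P_\infty(\theta)$ unless $UY$ belongs to an affine hyperplane. Away from that hyperplane, $\ker L_\infty(\theta)=\Lambda(\theta)\otimes\ker P_\infty(\theta)$. So $\theta$ is not an eigenvalue of $L_\infty$. Moreover $\Sigma(\theta)x(\theta)=0$, and thus $q(\theta)=0$. Doing this for all $dn$ roots gives $\deg q=dn$. The claim about the eigenvalues follows from (\ref{eq:same}). \eop

\noindent\textbf{Procedure for a linearization with the largest minimal indices.} Assume that $\det P_\infty$ has $dn$ distinct roots.
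\begin{enumerate}
\item Take the $D\times D$ pencil $N$ of the Appendix. Substitute independent linear forms for $\lam$ and $\mu$ so that its eigenvalues avoid $(1:0)$, $(0:1)$, the roots of $\det P_\infty$, and any further prescribed finite set.
\item Replace $N$ by a similar pencil in $\cA$, using Lemma \ref{lem:frame}. For $d=2$ this step is not needed.
\item Choose $W$ with $\ker W=\im Y$, and put $Uy=Ky^\nu$, where $K=UY$ avoids the hyperplanes of Lemma \ref{lem:lead}(b). Let $L$ be the right-hand side of (\ref{eq:form}).
\end{enumerate}
Then $L$ is a linearization of $P$, the eigenvalues of $L_\infty$ are those of $N$, and
\begin{equation}\label{eq:best}
\eta(L_\infty)=h,\qquad \epsilon(L_\infty)=h+dn-2 .
\end{equation}

\section{Least singular linearizations of the two-parameter eigenvalue problem}

Let $P_1,P_2$ have sizes $n_i$ and degrees $d_i\ge2$, and let $m_i,D_i,h_i$ be the corresponding numbers. For two pencils $R_i=\lam B_i+\mu C_i$, possibly rectangular, put
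\[
\delta(R_1,R_2)=\dim\ker\,(B_1\otimes C_2-C_1\otimes B_2).
\]
This number is unchanged by strict equivalence of either pencil and by a common linear change of $(\lam,\mu)$. It is additive over direct sums in each argument. If both pencils are regular, a change of variables turns the operator into a Sylvester operator, and the classical formula of Cecioni and Frobenius gives
\begin{equation}\label{eq:syl}
\delta(R_1,R_2)=\sum\min(a,b).
\end{equation}
The sum runs over the pairs of Jordan blocks of $R_1$ and $R_2$, of sizes $a$ and $b$, that have the same finite or infinite eigenvalue. For singular pencils the kernel was described by Ko\v sir \cite{Kos}; see also \cite{KP}. We derive the case that we need.

\begin{lemma}\label{lem:kron}
Let $R_i$ be $m_i\times m_i$ pencils of normal corank one, with minimal indices $\epsilon_i$ and $\eta_i$. Then
\[
\delta(R_1,R_2)\ge m_1+m_2-1-\min(\eta_1,\epsilon_2)-\min(\eta_2,\epsilon_1),
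\]
with equality if $R_1$ and $R_2$ have no common eigenvalue.
\end{lemma}

\pf The Kronecker form of $R_i$ is $J_{\epsilon_i}\oplus J_{\eta_i}^T\oplus R_i'$. Here $J_\epsilon=\lam[I_\epsilon\ 0]+\mu[0\ I_\epsilon]$, and $R_i'$ is regular of size $r_i=m_i-1-\epsilon_i-\eta_i$.

For the pair $(J_\epsilon,\lam B+\mu C)$, the kernel consists of the sequences $z_0,\dots,z_\epsilon$ with $Cz_j=Bz_{j+1}$ for $0\le j<\epsilon$. There are three cases.
\begin{itemize}
\item For a regular pencil of size $r$ we may take $B=I$, and the dimension is $r$.
\item For $J_{\epsilon'}$ the solutions are the Hankel matrices of size $(\epsilon+1)\times(\epsilon'+1)$, and the dimension is $\epsilon+\epsilon'+1$.
\item For $J_\eta^T$ the $z_j$ are polynomials in a variable $s$, of degree less than $\eta$, with $z_{j+1}=sz_j$. The dimension is $\max(\eta-\epsilon,0)$.
\end{itemize}
For the pair $(J_\eta^T,R)$, an element of the kernel gives a polynomial right null vector of $R$. So the kernel is zero if $R$ is regular or equal to $J_{\eta'}^T$. Adding up, and using the symmetry of $\delta$, we obtain
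\[
\delta(R_1,R_2)=\epsilon_1+\epsilon_2+1+r_1+r_2+\max(\eta_2-\epsilon_1,0)+\max(\eta_1-\epsilon_2,0)+\delta(R_1',R_2').
\]
Substitute the values of $r_i$, and apply (\ref{eq:syl}) to the last term. \eop

Define
\[
\varrho=m_1+m_2-1-\min(h_1,\ h_2+d_2n_2-2)-\min(h_2,\ h_1+d_1n_1-2).
\]

\begin{theorem}\label{thm:main}
Let $P_1$ and $P_2$ be regular.
\begin{enumerate}
\item[(a)] For all linearizations $L_i\in\LL(P_i)$, the nullity of $\Delta_0$ is at least $\varrho$, and the normal corank of $\Delta_1-\lam\Delta_0$ is at least $\min(D_1,D_2)$.
\item[(b)] If $\det P_{i,\infty}$ has $d_in_i$ distinct roots for $i=1,2$, there are linearizations $L_i\in\LL(P_i)$ for which $\Delta_0$ has nullity exactly $\varrho$.
\item[(c)] Suppose in addition that $\det P_1$ and $\det P_2$ are coprime, and that the coefficient of $\mu^{d_i}$ in $P_i$ is nonsingular for $i=1,2$. Then the linearizations in (b) can be chosen so that $\Delta_1-\lam\Delta_0$ also has normal corank exactly $\min(D_1,D_2)$.
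\end{enumerate}
The hypotheses of (b) and (c) hold for generic $P_1,P_2$.
\end{theorem}

\pf The nullity of $\Delta_0$ is $\delta(L_{1,\infty},L_{2,\infty})$. By Theorem \ref{thm:crit}, each $L_i$ is admissible with a nilpotent residual pencil.

Suppose first that both residual pencils have normal corank one and that $\det P_{i,\infty}\not\equiv0$. Lemmas \ref{lem:nil} and \ref{lem:lead}(a) give
\[
\eta(L_{i,\infty})\le h_i,\qquad \epsilon(L_{i,\infty})\le h_i+d_in_i-2 .
\]
By Lemma \ref{lem:kron} the nullity is at least $\varrho$.

Every pair $(L_1,L_2)$ is a limit of such pairs. Indeed, Corollary \ref{cor:dense} takes care of the residual pencils. A small change of $H$ in (\ref{eq:form}) then adds a multiple of $\lam^{d_i}I$ to $P_i$. This makes $\det P_{i,\infty}\not\equiv0$ and leaves the residual pencil unchanged. The nullity cannot drop in a limit, so the first bound in (a) holds in general.

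For (b), apply the Procedure to $P_1$ and then to $P_2$. In the second application, let the eigenvalues avoid those of $L_{1,\infty}$. By (\ref{eq:best}) and the case of equality in Lemma \ref{lem:kron}, the nullity is $\varrho$.

For the normal corank, fix a generic $\lam$ and write
\[
\Delta_1-\lam\Delta_0=C^{(1)}\otimes(A^{(2)}+\lam B^{(2)})-(A^{(1)}+\lam B^{(1)})\otimes C^{(2)} .
\]
Its nullity is given by (\ref{eq:syl}), applied to the regular pencils $L_i(\lam,\cdot)$ in the variable $\mu$. The determinant of $L_i(\lam,\cdot)$ is a nonzero multiple of $\det P_i(\lam,\cdot)$, which has degree at most $d_in_i$. So the sizes of the Jordan blocks at infinity add up to at least $D_i$. These blocks contribute at least $\min(D_1,D_2)$ to (\ref{eq:syl}), which completes (a).

Under the hypotheses of (c), the two pencils have no common finite eigenvalue, and the sizes of the blocks at infinity add up to exactly $D_i$. For the pencils of the Procedure, $(0:1)$ is not an eigenvalue of $L_{i,\infty}$, so $\dim\ker C^{(i)}=1$. Hence each pencil has a single block at infinity, and (\ref{eq:syl}) equals $\min(D_1,D_2)$.

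Finally, the hypotheses of (b) and (c) are Zariski open conditions on $(P_1,P_2)$. They are satisfied by diagonal polynomials with generic entries. \eop

\begin{corollary}\label{cor:quad}
For a generic quadratic problem with $n\times n$ coefficients, the least nullity of $\Delta_0$ over all linearizations in $\LL(P_1)\times\LL(P_2)$ is $5n-2$ if $n$ is odd, and $5n-1$ if $n$ is even. The least normal corank of $\Delta_1-\lam\Delta_0$ is $n$. Both minima are attained by one pair of pencils of the form (\ref{eq:quad}).
\end{corollary}

\begin{example}\rm
Let $n=3$, and use (\ref{eq:quad}) for both equations, with generic matrices $K$ and with
\[
N=\mat{0&0&\lam\\0&0&\mu\\-\mu&\lam&0}.
\]
For a generic problem, the $81\times81$ matrix $\Delta_0$ then has nullity $13$ instead of $27$. The normal corank of $\Delta_1-\lam\Delta_0$ is $3$ instead of $9$.
\end{example}

\begin{remark}\rm
In the linearizations of \cite{Adh} and \cite{MP}, the lower rows $W\Sigma$ are constant in the $dn$ columns that belong to the monomials of top degree in $\lam,\mu$. So $L_{i,\infty}$ has corank at least $(d_i-1)n_i$ at every point. For a diagonalizable regular pencil $R$ of size $m_2$, the number $\delta(L_{1,\infty},R)$ is a sum of $m_2$ such coranks, and these $R$ are dense. It follows that $\Delta_0$ has nullity at least $(d_1-1)n_1m_2$. Also, $\ker C^{(1)}\otimes\ker C^{(2)}$ lies in the kernel of $\Delta_1-\lam\Delta_0$, so the normal corank is at least $(d_1-1)(d_2-1)n_1n_2$. For $d_1=d_2=2$ these bounds are $3n_1n_2$ and $n_1n_2$. No choice of the free parameters in \cite{Adh} therefore improves on the standard linearization of a generic problem.
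\end{remark}

\section{Conclusions}

For a regular two-parameter matrix polynomial, the linearizations in the ansatz space are exactly the admissible pencils with a nilpotent residual pencil. For a pair of regular polynomials, all of them lead to singular eigenvalue problems. For a generic pair we have found the least nullity of $\Delta_0$ and the least normal corank of $\Delta_1-\lam\Delta_0$, together with linearizations that attain both.

The lower bounds concern the ansatz space only. The optimal pencils replace many short Jordan chains at infinity by a single long one, and we make no claim about their conditioning.

\bigskip
\noindent\textbf{Appendix}

\medskip
We construct the pencils needed in Lemma \ref{lem:nil}. Put $k=h-1$. Let $S_k$ be the space of binary forms of degree $k$ in variables $\alpha,\beta$, with $S_{-1}=0$. Put
\[
\ell=\lam\alpha+\mu\beta,\qquad \partial=\lam\frac{\partial}{\partial\beta}-\mu\frac{\partial}{\partial\alpha},\qquad \omega(f)=f(\mu,-\lam).
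\]
Then $\partial\ell=0$ and $\omega(\ell)=0$. For $(\lam,\mu)\ne0$, complete $\ell$ to a basis $\ell,\ell'$ of $S_1$. In this basis $\partial$ is a nonzero multiple of $\partial/\partial\ell'$. Hence $\cE(\lam,\mu)=\ell\partial$ is nilpotent on $S_k$, with kernel $\C\ell^k$ and image $\ker\omega$. Both $\ell^k$ and $\omega|_{S_k}$ have degree $k$ in $(\lam,\mu)$ and vanish at no point.

\medskip
\noindent\emph{Odd size, $D=2k+1$.} On $S_k\oplus S_{k-1}$ define
\[
N(f,g)=(\ell g,\ \partial f).
\]
Its square acts as $\ell\partial$ on each summand, so $N$ is nilpotent. At every point its kernel is spanned by $(\ell^k,0)$, and $(f,g)\mapsto\omega(f)$ is a left null vector. So both minimal indices equal $k$. This is the action of the odd part of the Lie superalgebra $\mathfrak{osp}(1|2)$ on its irreducible module of dimension $D$. Nilpotent pencils of constant corank one were studied earlier in \cite{CRT}.

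\medskip
\noindent\emph{Even size, $D=2k+2$.} On $S_k$ put $G(p)=\nu^2I-\cE(\lam,\mu)$, so that $\det G=\nu^{2k+2}$. We factor $G$ on the line $\mu=\nu$ by the usual passage from a Jordan chain to a solvent \cite{GLR}. Write $G(1,s,s)=G_0+sG_1+s^2G_2$, and let
\[
\sum_j\psi_js^j=\sum_{i=0}^ks^{2i}\cE(1,s)^{k-i}\beta^k=\sum_{i=0}^k\frac{k!}{i!}\,s^{2i}(\alpha+s\beta)^{k-i}\beta^i .
\]
The matrix $G(1,s,s)$ maps this vector to $s^{2k+2}\beta^k$. For $j\le k$, the form $\psi_j$ equals $k!\binom kj\alpha^{k-j}\beta^j$ plus terms of lower degree in $\beta$. So $\psi_0,\dots,\psi_k$ is a basis of $S_k$.

Define $X$ by $X\psi_0=0$ and $X\psi_j=\psi_{j-1}$ for $1\le j\le k$. Comparing the coefficients of $s^0,\dots,s^k$ gives $G_0+G_1X+G_2X^2=0$. Therefore $G(\lam,\nu,\nu)=F_1F_2$, where
\[
F_1=\lam(G_1+G_2X)+\nu G_2,\qquad F_2=\nu I-\lam X .
\]
It follows that $G=F_1F_2-(\mu-\nu)F_3$ for a pencil $F_3$. The pencil
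\[
T=\mat{F_1&F_3\\(\mu-\nu)I&F_2}
\]
has determinant $\det G=\nu^D$. Hence $T=T(0,0,1)(\nu I+N)$ with $T(0,0,1)$ nonsingular and $N$ nilpotent.

Now put $\nu=0$, so that $T$ is strictly equivalent to $N$. For $\mu\ne0$ the corank of $T$ equals that of $\cE$, which is one. Its right and left null vectors are
\[
\mat{-\mu^{-1}F_2\ell^k\\ \ell^k}\qquad\text{and}\qquad\mat{\omega&-\mu^{-1}\omega F_1}.
\]
The first is polynomial because $X\alpha^k=0$. For the second, note that $F_1$ has determinant $\nu^{k+1}$, and so is singular at $p=(1,0,0)$. Its image there contains that of $F_1F_2=-\cE(1,0)$, which is the hyperplane $\ker\omega$. The two images are therefore equal, and $\omega F_1$ is divisible by $\mu$. Both null vectors have degree $k$ and vanish at no point, so $\epsilon(N)=\eta(N)=k$.

\begin{thebibliography}{99}

\bibitem{Adh} B. Adhikari, Vector space of linearizations for the quadratic two-parameter matrix polynomial, arXiv:1201.1350 (2012).

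\bibitem{BB} A. Bist and N. Behera, Linearizations of quadratic two-parameter matrix polynomial via Newton basis, arXiv:2509.10470 (2025).

\bibitem{BDDHP} A. Boralevi, J. van Doornmalen, J. Draisma, M. E. Hochstenbach and B. Plestenjak, Uniform determinantal representations, SIAM J. Appl. Algebra Geom. 1 (2017); arXiv:1607.04873.

\bibitem{BE} D. A. Buchsbaum and D. Eisenbud, Generic free resolutions and a family of generically perfect ideals, Adv. Math. 18 (1975), 245--301.

\bibitem{CRT} A. Causa, R. Re and T. Teodorescu, Some remarks on linear spaces of nilpotent matrices, Le Matematiche 53 (1998).

\bibitem{CM} J.-Y. Charbonnel and A. Moreau, Nilpotent bicone and characteristic submodule of a reductive Lie algebra, Transform. Groups 14 (2009), 319--360; arXiv:0705.2685.

\bibitem{GLR} I. Gohberg, P. Lancaster and L. Rodman, Matrix Polynomials, Academic Press, New York, 1982.

\bibitem{HMeP} M. E. Hochstenbach, C. Mehl and B. Plestenjak, Solving singular generalized eigenvalue problems by a rank-completing perturbation, SIAM J. Matrix Anal. Appl. 40 (2019), 1022--1046.

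\bibitem{HMuP} M. E. Hochstenbach, A. Muhi\v c and B. Plestenjak, On linearizations of the quadratic two-parameter eigenvalue problem, Linear Algebra Appl. 436 (2012), 2725--2743.

\bibitem{Kos} T. Ko\v sir, Kronecker bases for linear matrix equations, with application to two-parameter eigenvalue problems, Linear Algebra Appl. 249 (1996), 259--288.

\bibitem{KP} T. Ko\v sir and B. Plestenjak, On the singular two-parameter eigenvalue problem II, arXiv:2110.08836 (2021).

\bibitem{MMMM} D. S. Mackey, N. Mackey, C. Mehl and V. Mehrmann, Vector spaces of linearizations for matrix polynomials, SIAM J. Matrix Anal. Appl. 28 (2006), 971--1004.

\bibitem{MP} A. Muhi\v c and B. Plestenjak, On the quadratic two-parameter eigenvalue problem and its linearization, Linear Algebra Appl. 432 (2010), 2529--2542.

\bibitem{Ple} B. Plestenjak, Minimal determinantal representations of bivariate polynomials, Linear Algebra Appl. 532 (2017); arXiv:1607.03969.

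\end{thebibliography}

\end{document}
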